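# RELAXED COCOERCIVE VARIATIONAL INEQUALITIES BEYOND MONOTONICITY AND THE ROUNDNESS OF SLICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed $(\eta,\rho)$-cocoercive $\mu$-Lipschitz mappings are monotone when $d=\eta\mu-\rho/\mu\le 0$. Let $C$ be a nonempty bounded closed convex subset of a Hilbert space. We show that there are constants with $d>0$ for which all the associated variational inequalities on $C$ are solvable if and only if the slices of $C$ are uniformly round modulo compact sets. We introduce a number $\gamma(C)\in[0,1]$ comparable with this roundness. The solution set is always nonempty and compact for $d<\gamma(C)$ and, if $C$ is not compact, can be noncompact for $d>\gamma(C)$. A version for two mappings is also proved. For an infinite-dimensional ellipsoid, $\gamma(C)$ is the Kantorovich constant of the essential spectrum, and solutions can fail to exist as soon as $d>\gamma(C)$.

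**Keywords.** Relaxed cocoercive mapping; Variational inequality; Normal cone; Measure of noncompactness; Slice.

## 1. Introduction and preliminaries

In what follows, $H$ is a real Hilbert space with closed unit ball $B$, and $C\subset H$ is nonempty, bounded, closed and convex. We write $P_C$ for the metric projection, $\sigma_C(v)=\sup_{y\in C}\langle v,y\rangle$ for the support function, and $N_C(x)=\{v:\langle v,x\rangle=\sigma_C(v)\}$ for the normal cone at $x\in C$.

For $T_1,T_2:C\to H$ and $\lambda>0$, let $VI(T_1,T_2)$ be the set of all $u\in C$ with

$$\langle u-T_1u+\lambda T_2u,\,y-u\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

The choice $T_1=I$, $T_2=A$ gives the classical problem

$$\langle Au,\,y-u\rangle\ge 0,\quad\forall y\in C,\tag{1.2}$$

whose solution set is denoted by $VI(C,A)$.

For $\eta,\rho,\mu>0$, let $\mathcal R(\eta,\rho,\mu)$ be the class of $\mu$-Lipschitz mappings $A:C\to H$ that are relaxed $(\eta,\rho)$-cocoercive, that is,

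$$\langle Ax-Ay,x-y\rangle\ge-\eta\|Ax-Ay\|^2+\rho\|x-y\|^2,\quad\forall x,y\in C.$$

We put

$$d=\eta\mu-\rho/\mu .$$

If $d\le0$, every member of the class is monotone, and (1.2) is solvable by the classical theory [1]. Saeidi [2] pointed out that the customary assumption $d<0$ even forces a unique solution. Qing [3] approximates solutions of (1.1) for two relaxed cocoercive mappings. His condition makes $T_1-\lambda T_2$ nonexpansive, so the operator in (1.1) is again monotone. This suggests a question: *on which sets $C$ does relaxed cocoercivity guarantee solutions when it no longer implies monotonicity, and for which constants?*

On compact sets continuity suffices [1], whereas on an infinite-dimensional ball even an affine problem can be unsolvable [4]. Ricceri [5] treats non-monotone mappings on small balls under a weak semicontinuity assumption. In finite dimensions, existence without monotonicity is studied in [6], and the influence of the shape of $C$ on complexity in [7]. Relaxed cocoercive mappings are semimonotone in the sense of [8]. The closest existence principle known to us is the separation theorem for scaled relative graphs [9, 10], which compares all increments of two operators. However, already for a ball, the angle between $x-y$ and $v-w$, where $v\in N_C(x)$ and $w\in N_C(y)$, comes arbitrarily close to $\pi/2$. Such a comparison therefore leaves no room for a non-monotone $A$.

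We compare increments only along noncompact sequences. Call $(x_n,v_n)$ a *normal sequence* of $C$ if $x_n\in C$, $v_n\in N_C(x_n)$, $x_n\rightharpoonup x$, $v_n\rightharpoonup v$, and the limits

$$a=\lim\|x_n-x\|,\qquad b=\lim\|v_n-v\|,\qquad p=\lim\langle x_n-x,v_n-v\rangle$$

exist. The letters $x,v,a,b,p$ keep this meaning whenever a normal sequence is given. Every bounded sequence in the graph of $N_C$ has a normal subsequence. Since $\langle v_n,x_n-x\rangle\ge0$, we have $0\le p\le ab$. Define

$$\gamma(C)=\max\{\gamma\in[0,1]:\ p\ge\gamma ab\ \text{ for every normal sequence of }C\}.$$

If $ab>0$, we call $c=p/(ab)$ the *ratio* of the sequence. It is unchanged when all $v_n$ are multiplied by the same positive constant.

A compact set has $\gamma(C)=1$. If $C$ is not compact, take $y_n\in C$ with $y_n\rightharpoonup y$ and $\|y_n-y\|\to a_0>0$, and let $x_n$ maximize $v_n=y_n-y$ on $C$. A normal subsequence has $p\ge a_0^2$. Thus ratios exist, and $\gamma(C)$ is their infimum.

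For a nonempty bounded closed convex set $S$, put

$$r(S)=\sup\{r\ge0: rB\subset S+K\text{ for some compact convex }K\},$$
$$R(S)=\inf\{R\ge0: S\subset RB+K\text{ for some compact convex }K\}.$$

These are the inner and outer radii of $S$ modulo compact sets, and $R(S)=0$ exactly when $S$ is compact. A *slice* of $C$ is a set $\{y\in C:\langle v,y\rangle\ge\beta\}$ with $\beta<\sigma_C(v)$; in particular, $C$ is a slice. The *roundness* of $C$ is

$$q(C)=\inf\{r(S)/R(S):\ S\text{ is a noncompact slice of }C\},$$

with $q(C)=1$ for compact $C$.

We prove that some class with $d>0$ is always solvable on $C$ exactly when $q(C)>0$ (Corollary 2.5). For noncompact $C$, the number $\gamma(C)$ is the exact threshold for all solution sets to be nonempty and compact (Theorem 2.1 and Corollary 2.2). For infinite-dimensional ellipsoids it is also the exact threshold for existence (Theorem 2.6). No compactness or weak continuity is required of the mappings. We do not decide the endpoint $d=\gamma(C)$ in general, and for arbitrary $C$ we only bound the threshold for existence alone.

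Several ideas are borrowed. The planar sets in Theorem 2.1 are scaled relative graphs [9]. The inequality $p\ge\gamma ab$ is an asymptotic form of Kovalev's $\delta$-monotonicity [11], and Theorem 2.3 is analogous to the link between quasiconformal gradients and round sections in [12]. The constant in Theorem 2.6 is the Kantorovich–Gustafson cosine [13] of the essential spectrum. Step 3 of Theorem 2.1 adapts an argument of Väth from the theory of epi mappings; see [14].

We use the standard properties of the Kuratowski measure of noncompactness $\alpha$, together with the following lemmas.

**Lemma 1.1.** [14] *A decreasing sequence of nonempty bounded closed sets $U_k\subset H$ with $\alpha(U_k)\to0$ has a nonempty compact intersection.*

**Lemma 1.2.** [1] *Let $F:C\to H$ be Lipschitz and strongly monotone. For each $h\in H$, exactly one $x\in C$ satisfies $h\in Fx+N_C(x)$, and $x$ is a Lipschitz function of $h$.*

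**Lemma 1.3.** [15] *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

**Lemma 1.4.** (a) [16] *There is a Lipschitz retraction of the closed unit ball of $\ell^2$ onto its unit sphere.*

(b) [17] *Every noncompact closed convex set $\Delta\subset\ell^2$ admits a Lipschitz mapping $\Phi:\Delta\to\Delta$ with $\inf_{y\in\Delta}\|y-\Phi y\|>0$.*

**Lemma 1.5.** *Let $L$ be linear, with $\|Ly\|=\kappa\|y\|$ and $\langle Ly,y\rangle\ge s\|y\|^2$ for all $y$. Let $G$ be $\ell$-Lipschitz with $\ell\le\kappa$. If*

$$\kappa+\ell\le\mu\quad\text{and}\quad s-\ell+\eta(\kappa-\ell)^2\ge\rho,$$

*then $L+G\in\mathcal R(\eta,\rho,\mu)$.*

**Proof.** Each difference quotient of $L+G$ has norm in $[\kappa-\ell,\kappa+\ell]$. Its component along the increment of the argument is at least $s-\ell$. ∎

A *complex structure* is an orthogonal operator $J$ on $H$ with $J^2=-I$. Given $J$ and $z\in\mathbb C$, write $zy=(\operatorname{Re}z)y+(\operatorname{Im}z)Jy$. Then $\|zy\|=|z|\|y\|$ and $\langle zy,y\rangle=(\operatorname{Re}z)\|y\|^2$.

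**Lemma 1.6.** *Let a normal sequence have ratio $c$, and put $\omega=c+i\sqrt{1-c^2}$. For every $\tau>0$ there are a subsequence, an orthonormal sequence $\{e_n\}$ and a complex structure such that*

$$\|x_n-x-ae_n\|\le\tau,\qquad\|v_n-v-b\omega e_n\|\le\tau,\quad\forall n.$$

**Proof.** Put $e_n'=(x_n-x)/a$. If $c<1$, put

$$f_n'=\frac{(v_n-v)/b-ce_n'}{\sqrt{1-c^2}}.$$

If $c=1$, then $(v_n-v)/b-e_n'\to0$, and we let $f_n'$ be a unit vector orthogonal to $e_n',f_1',\dots,f_{n-1}'$.

In both cases the two sequences are weakly null, their norms tend to $1$, and $\langle e_n',f_n'\rangle\to0$. Gram–Schmidt orthonormalization of a sufficiently sparse subsequence of the pairs gives an orthonormal system $\{e_n,f_n\}$ uniformly as close to $\{e_n',f_n'\}$ as we wish. After every second pair is discarded, the system has an infinite-dimensional orthogonal complement. Hence $Je_n=f_n$, $Jf_n=-e_n$ extends to a complex structure on $H$. ∎

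## 2. Main results

For positive constants $\eta_j,\rho_j,\mu_j$, $j=1,2$, put $\mathcal R_j=\mathcal R(\eta_j,\rho_j,\mu_j)$ and

$$K_j=\{z\in\mathbb C:\ |z|\le\mu_j,\ \operatorname{Re}z+\eta_j|z|^2\ge\rho_j\}.$$

Let $K_2^\circ$ be defined by the corresponding strict inequalities.

**Theorem 2.1.** *Let $C$ be a nonempty bounded closed convex subset of $H$, let $\lambda>0$, and put*

$$\Omega=1-K_1+\lambda K_2,\qquad\Omega_0=1-K_1+\lambda K_2^\circ,\qquad\Gamma=\{w\in\mathbb C:\operatorname{Re}w\le-\gamma(C)|w|\}.$$

(i) *If $\Omega\cap\Gamma=\emptyset$, then $VI(T_1,T_2)$ is nonempty and compact for all $T_1\in\mathcal R_1$ and $T_2\in\mathcal R_2$.*

(ii) *If $C$ is not compact and $\Omega_0$ meets both $\Gamma$ and the open right half-plane, then $VI(T_1,T_2)$ is noncompact for some $T_1\in\mathcal R_1$ and $T_2\in\mathcal R_2$.*

**Proof.** Write $\gamma=\gamma(C)$, $F=I-T_1+\lambda T_2$ and $F_t=F+tI$. Steps 1–3 prove (i), and Steps 4–5 prove (ii).

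**Step 1.** Show that there is $m>0$ such that, for all $t\ge0$ and $x,y\in C$,

$$\langle F_tx-F_ty,x-y\rangle+\gamma\|F_tx-F_ty\|\|x-y\|\ge m\|x-y\|^2.\tag{2.1}$$

Since $\Omega$ is compact and misses $\Gamma$, there is $m>0$ with $\operatorname{Re}w+\gamma|w|\ge m$ on $\Omega$. For $x\ne y$, put $e=(x-y)/\|x-y\|$ and write

$$\frac{T_jx-T_jy}{\|x-y\|}=s_je+g_j,\qquad g_j\perp e.$$

Then $z_j=s_j+i\|g_j\|\in K_j$, so $w=1-z_1+\lambda z_2\in\Omega$. The vector $u=(Fx-Fy)/\|x-y\|$ satisfies $\langle u,e\rangle=\operatorname{Re}w$. It also satisfies $\|u\|\ge|w|$, because $\|\lambda g_2-g_1\|\ge|\operatorname{Im}w|$. This gives (2.1) for $t=0$. Replacing $u$ by $u+te$ increases $\langle u,e\rangle$ by $t$ and decreases $\gamma\|u\|$ by at most $t$, so (2.1) holds for all $t\ge0$.

**Step 2.** For bounded $U\subset H$, let $X_t(U)$ be the set of $x\in C$ for which $F_tx+N_C(x)$ meets $U$. Show that

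$$\alpha(X_t(U))\le\frac4m\,\alpha(U),\quad\forall t\ge0.\tag{2.2}$$

Let $0<2s<\alpha(X_t(U))$ and $\delta>\alpha(U)$. There are $x_n\in X_t(U)$ with $\|x_n-x_k\|\ge s$ for $n\ne k$. Choose $v_n\in N_C(x_n)$ with $h_n=F_tx_n+v_n\in U$. The $v_n$ are bounded. Passing to a subsequence, we may assume that $(x_n,v_n)$ is normal and that $\|h_n-h_k\|\le\delta$. By (2.1),

$$m\|x_n-x_k\|^2\le-\langle v_n-v_k,x_n-x_k\rangle+\big(\gamma\|v_n-v_k\|+2\delta\big)\|x_n-x_k\|.$$

Let $n\to\infty$ and then $k\to\infty$. The quantities $\|x_n-x_k\|$, $\|v_n-v_k\|$ and $\langle v_n-v_k,x_n-x_k\rangle$ tend to $\sqrt2a$, $\sqrt2b$ and $2p$, respectively. Therefore

$$2ma^2\le-2p+2\gamma ab+2\sqrt2\,\delta a\le2\sqrt2\,\delta a.$$

Hence $s\le\sqrt2a\le2\delta/m$, and (2.2) follows.

**Step 3.** Show that $VI(T_1,T_2)$ is nonempty and compact.

Call $t\ge0$ *good* if, for every continuous $h:C\to H$ with relatively compact range, some $x\in C$ satisfies $h(x)\in F_tx+N_C(x)$. For large $t$, the mapping $F_t$ is strongly monotone. Such $t$ are good by Lemma 1.2 and Schauder's theorem.

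Suppose that $t$ is good, $0\le s<t$ and $t-s\le m/8$. Given $h$ as above, put $g=h+(t-s)I$ and

$$U_0=\overline{\operatorname{co}}\,g(C),\qquad U_{k+1}=\overline{\operatorname{co}}\,g(X_t(U_k)).$$

These sets decrease by induction. They are nonempty, because the goodness of $t$ applies to constant mappings. By (2.2),

$$\alpha(U_{k+1})\le(t-s)\,\alpha(X_t(U_k))\le\tfrac12\alpha(U_k).$$

By Lemma 1.1, $U=\bigcap_kU_k$ is nonempty, compact and convex. Moreover, $g(X_t(U))\subset U$.

Since $t$ is good, there is $x\in C$ with $P_Ug(x)\in F_tx+N_C(x)$. Then $x\in X_t(U)$, so $g(x)\in U$ and $P_Ug(x)=g(x)$. This means that $h(x)\in F_sx+N_C(x)$. Thus $s$ is good.

After finitely many such steps we find that $0$ is good. The set $VI(T_1,T_2)=X_0(\{0\})$ is therefore nonempty. It is closed, and hence compact by (2.2).

**Step 4.** Under the assumptions of (ii), show that some normal sequence has a ratio $c$ with $-\kappa\omega\in\Omega_0$ for some $\kappa>0$, where $\omega=c+i\sqrt{1-c^2}$.

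Each of $K_1$ and $K_2^\circ$ contains, together with a point $z$, the shorter circular arc from $z$ to $|z|$, and each meets $(0,\infty)$ in an interval. So both are connected. Thus $\Omega_0$ is open, connected and invariant under conjugation, and the same is true of $\Omega_0\setminus\{0\}$.

If $\gamma<1$, the function $-\operatorname{Re}w/|w|$ takes on $\Omega_0\setminus\{0\}$ both a negative value and a value greater than $\gamma$. It therefore takes the value of some ratio $c$. If $\gamma=1$, then $\Omega_0$ contains a negative number, and all ratios equal $1$.

**Step 5.** Construct $T_1$ and $T_2$.

Write $w=-\kappa\omega=1-z_1+\lambda z_2$ with $z_1\in K_1$ and $z_2\in K_2^\circ$. Rescale the $v_n$ so that $b=\kappa a$, and apply Lemma 1.6 with $\tau<a/5$. Then $\|x_n-x_k\|\ge a$ for $n\ne k$. The vectors

$$\varepsilon_n=v_n-v+w(x_n-x)$$

have norm at most $(1+\kappa)\tau$. By Lemma 1.3, there is a $2(1+\kappa)\tau/a$-Lipschitz mapping $G$ with $Gx_n=-\varepsilon_n$ for all $n$. Define

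$$T_1y=z_1y,\qquad T_2y=z_2y+\lambda^{-1}(Gy-v-wx).$$

Then $T_1\in\mathcal R_1$, and $T_2\in\mathcal R_2$ for small $\tau$ by Lemma 1.5. Finally,

$$Fx_n=-v+w(x_n-x)-\varepsilon_n=-v_n,$$

so every $x_n$ solves (1.1). ∎

**Corollary 2.2.** *Let $C$ be a nonempty bounded closed convex subset of $H$.*

(i) *If $d<\gamma(C)$, then $VI(C,A)$ is nonempty and compact for every $A\in\mathcal R(\eta,\rho,\mu)$.*

(ii) *If $C$ is not compact and $d>\gamma(C)$, then $VI(C,A)$ is noncompact for some $A\in\mathcal R(\eta,\rho,\mu)$.*

**Proof.** Take $\lambda=1$, $(\eta_1,\rho_1,\mu_1)=(1,2,1)$ and $(\eta_2,\rho_2,\mu_2)=(\eta,\rho,\mu)$. Then $I\in\mathcal R_1$, $K_1=\{1\}$, $\Omega=K_2$ and $\Omega_0=K_2^\circ$. For $z\in K_2$,

$$-\operatorname{Re}z/|z|\le\eta|z|-\rho/|z|\le d,$$

which gives (i). If $d>\gamma=\gamma(C)$ and $\kappa<\mu$ is close to $\mu$, then $K_2^\circ$ contains both $\kappa$ and $\kappa(-\gamma+i\sqrt{1-\gamma^2})$. This gives (ii), since Step 5 produces $T_1=I$. ∎

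We next express $\gamma(C)$ in terms of slices. Here $\mathrm e$ is Euler's number.

**Theorem 2.3.** *For every nonempty bounded closed convex set $C\subset H$,*

$$q(C)\le\gamma(C)\le\mathrm e\,q(C).$$

**Proof.** We may assume that $C$ is not compact. Recall that $\sigma_K(g_n)\to0$ whenever $K$ is compact and $g_n\rightharpoonup0$.

**Step 1.** Show that $q(C)\le\gamma(C)$.

Take a normal sequence with $ab>0$, let $\varepsilon>0$, and put

$$S=\{y\in C:\langle v,y\rangle\ge\langle v,x\rangle-\varepsilon\}.$$

Eventually $x_n\in S$. If $S\subset RB+K$ with $K$ compact, testing with $x_n-x$ gives $a^2\le Ra$. Hence $R(S)\ge a$. If $rB\subset S+K$ with $K$ compact, then

$$r\|v_n-v\|\le\sigma_S(v_n-v)+o(1)\le\langle v_n,x_n\rangle-\langle v,x\rangle+\varepsilon+o(1).$$

Hence $r(S)b\le p+\varepsilon$. It follows that $q(C)ab\le p+\varepsilon$, and we let $\varepsilon\to0$.

**Step 2.** Show that $\gamma(S)\ge\gamma(C)$ for each slice $S=\{y\in C:\langle u,y\rangle\ge\beta\}$.

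Choose $y_0\in C$ with $\langle u,y_0\rangle>\beta$, and let $(x_n,w_n)$ be a normal sequence of $S$. By the sum rule for normal cones, $w_n=v_n-t_nu$, where $v_n\in N_C(x_n)$, $t_n\ge0$ and $t_n(\langle u,x_n\rangle-\beta)=0$. From $\langle v_n,y_0-x_n\rangle\le0$ we obtain

$$t_n(\langle u,y_0\rangle-\beta)\le\|w_n\|\operatorname{diam}C.$$

Along a subsequence, $t_n$ therefore converges. Then $(x_n,v_n)$ is a normal sequence of $C$ with the same $a,b,p$.

**Step 3.** Let $S$ be a noncompact slice, and write $r=r(S)$, $R=R(S)$. Construct weakly null sequences of unit vectors $g_n,h_n$ with

$$\limsup\sigma_S(g_n)\le r,\qquad\liminf\sigma_S(h_n)\ge R.$$

The closed convex set $S+n\operatorname{co}\{0,\pm g_1,\dots,\pm g_{n-1}\}$ does not contain $(r+1/n)B$. Separation gives a unit vector $g_n$ with

$$\sigma_S(g_n)+n\max_{j<n}|\langle g_j,g_n\rangle|<r+1/n.$$

Likewise, $S\not\subset(1-1/n)RB+n\operatorname{co}\{0,\pm h_1,\dots,\pm h_{n-1}\}$. This gives a unit vector $h_n$ with

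$$\sigma_S(h_n)>(1-1/n)R+n\max_{j<n}|\langle h_j,h_n\rangle|.$$

Since $\sigma_S$ is bounded on $B$, both maxima are $O(1/n)$. Both sequences are therefore weakly null.

**Step 4.** Show that $\gamma R\le\mathrm e\,r$, where $\gamma=\gamma(C)$.

We may assume $\gamma>0$. Let $y_n$ maximize $h_n$ on $S$. Replacing $\{g_n\}$ by a subsequence, arrange that $\langle g_n,h_n\rangle\to0$ and $\langle g_n,y_n\rangle\to0$.

The convex functions $\phi_n(t)=\sigma_S(g_n+th_n)$, $t\ge0$, are uniformly Lipschitz and uniformly bounded at $0$. A subsequence converges pointwise to a Lipschitz convex function $\phi$. Testing with $y_n$ gives $\phi(t)\ge tR$, while $\phi(0)\le r$.

Let $\phi$ be differentiable at $t>0$, and let $x_n$ maximize $v_n=g_n+th_n$ on $S$. A subsequence of $(x_n,v_n)$ is a normal sequence of $S$, with $v=0$, $b=\sqrt{1+t^2}$ and $p=\phi(t)$. Since $\langle h_n,x_n\rangle$ is a subgradient of $\phi_n$ at $t$,

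$$\phi'(t)=\lim\langle h_n,x_n\rangle=\lim\langle h_n,x_n-x\rangle\le a.$$

By Step 2, $\phi(t)\ge\gamma ab\ge\gamma\phi'(t)$. This holds almost everywhere, so $\phi(t)\le r\,\mathrm e^{t/\gamma}$. Taking $t=\gamma$ completes the proof. ∎

For $d$ sufficiently large in comparison with $\gamma(C)$, existence itself fails.

**Theorem 2.4.** *There is an absolute constant $M$ with the following property. If $C\subset H$ is nonempty, bounded, closed and convex, and*

$$d>M(1+\eta\mu)\gamma(C),$$

*then $VI(C,A)=\emptyset$ for some $A\in\mathcal R(\eta,\rho,\mu)$.*

**Proof.** Let $\Delta$ be the closed convex hull of the unit vector basis of $\ell^2$. By Lemma 1.4(b), fix a $k$-Lipschitz self-mapping of $\Delta$ that moves every point by at least $\zeta>0$. Put $M=4(1+k)(1+\zeta^{-2})$.

**Step 1.** Construct $A$.

Put $c'=d/(M(1+\eta\mu))$. Since $d<\eta\mu$, we have $\gamma(C)<c'<1$. So there is a normal sequence with ratio $c<c'$. Set

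$$\varepsilon=\mu c'(1+\zeta^{-2}),\qquad\ell=(1+k)\varepsilon=\frac{\mu d}{4(1+\eta\mu)}<\frac\mu4,\qquad\kappa=\mu-\ell.$$

Rescale the $v_n$ so that $b=\kappa a$, and apply Lemma 1.6 with $\tau\le1$. Put

$$y_n=x+ae_n,\qquad D=\overline{\operatorname{co}}\{y_n\},\qquad Vy=v+\kappa\omega(y-x).$$

The set $D$ is similar to $\Delta$. Transfer the fixed mapping to $D$ and precompose it with $P_D$. This gives a $k$-Lipschitz mapping $\Phi:H\to D$ with

$$\|u-\Phi u\|\ge\|P_Du-\Phi u\|\ge\zeta a,\quad\forall u\in H.\tag{2.3}$$

Define $A=-V+\varepsilon(I-\Phi)$. Since $\kappa c\le\mu c'\le\ell$,

$$-\kappa c-\ell+\eta(\mu-2\ell)^2\ge\eta\mu^2-4\ell(1+\eta\mu)=\rho.$$

By Lemma 1.5, $A\in\mathcal R(\eta,\rho,\mu)$.

**Step 2.** Show that

$$\langle Vy,u-y\rangle\le\kappa ca^2+O(\tau),\quad\forall y\in D,\ u\in C.\tag{2.4}$$

Here and in Step 3, the implied constants do not depend on $\tau$, $n$, $y$ or $u$. We have $\|x_n-y_n\|\le\tau$, $\|v_n-Vy_n\|\le\tau$ and $\langle v_n,u-x_n\rangle\le0$. Hence $\langle Vy_n,u-y_n\rangle\le O(\tau)$. Equivalently,

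$$\langle Vy,u-x\rangle-\langle v,y-x\rangle\le\kappa ca^2+O(\tau)$$

for $y=y_n$. The left side is continuous and affine in $y$, so the inequality holds on $D$. Subtracting $\kappa c\|y-x\|^2\ge0$ from the left side gives (2.4).

**Step 3.** Show that $VI(C,A)=\emptyset$ for small $\tau$.

Suppose that $u$ is a solution, and put $y=\Phi u$. Every point of $D$ lies within $\tau$ of $C$, so $\langle Au,y-u\rangle\ge-O(\tau)$. By (2.4) and (2.3),

$$\begin{aligned}\varepsilon\|u-y\|^2&\le\langle Vu,u-y\rangle+O(\tau)\\&\le\kappa c\|u-y\|^2+\kappa ca^2+O(\tau)\\&\le\mu c(1+\zeta^{-2})\|u-y\|^2+O(\tau).\end{aligned}$$

Using (2.3) once more, we get $\mu(c'-c)(1+\zeta^2)a^2\le O(\tau)$. This is false for small $\tau$. ∎

The question of the introduction can now be answered.

**Corollary 2.5.** *For a nonempty bounded closed convex set $C\subset H$, the following are equivalent.*

(a) *There are $\eta,\rho,\mu>0$ with $\rho<\eta\mu^2$ such that $VI(C,A)\ne\emptyset$ for every $A\in\mathcal R(\eta,\rho,\mu)$.*

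(b) $\gamma(C)>0$.

(c) *There is $q>0$ such that $r(S)\ge qR(S)$ for every slice $S$ of $C$.*

**Proof.** Corollary 2.2(i) gives (b)⇒(a), Theorem 2.4 gives (a)⇒(b), and Theorem 2.3 gives (b)⇔(c). ∎

For ellipsoids we can locate the threshold for existence exactly.

**Theorem 2.6.** *Let $H$ be infinite-dimensional and let $C=\{u:\langle Qu,u\rangle\le1\}$, where $Q$ is bounded, self-adjoint, positive and invertible. Let $\nu_-$ and $\nu_+$ be the least and greatest points of the essential spectrum of $Q$. Then*

$$\gamma(C)=\frac{2\sqrt{\nu_-\nu_+}}{\nu_-+\nu_+}.$$

*If $d<\gamma(C)$, then $VI(C,A)\neq\emptyset$ for all $A\in\mathcal R(\eta,\rho,\mu)$. If $d>\gamma(C)$, then $VI(C,A)=\emptyset$ for some $A\in\mathcal R(\eta,\rho,\mu)$.*

**Proof.** Denote the displayed fraction by $c$. The substitution $A\mapsto sA(\cdot/s)$, $s>0$, preserves the class. We may therefore dilate $C$ and assume $\nu_-\nu_+=1$, so that $c=2/(\nu_-+\nu_+)$.

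By Corollary 2.2(i), it suffices to prove that $\gamma(C)\ge c$ and to construct an unsolvable problem whenever $d>c$.

**Step 1.** Show that $\gamma(C)\ge c$.

In a normal sequence, $v_n=t_nQx_n$ with $t_n=\langle v_n,x_n\rangle\ge0$. The $t_n$ converge to some $t$. Putting $g_n=x_n-x$, we get $v_n-v-tQg_n\to0$.

The negative part of $(Q-\nu_-I)(\nu_+I-Q)$ is compact, and $g_n\rightharpoonup0$. Consequently,

$$(\nu_-+\nu_+)\langle Qg_n,g_n\rangle\ge\|Qg_n\|^2+\|g_n\|^2-o(1)\ge2\|Qg_n\|\|g_n\|-o(1).$$

Multiplying by $t$ gives $p\ge cab$.

**Step 2.** Construct a model perturbation.

Let $Y=\ell^2(\mathbb N;\mathbb C^2)$, regarded as a real Hilbert space on which $2\times2$ matrices act coordinatewise. Put

$$D=\begin{pmatrix}\nu_-&0\\0&\nu_+\end{pmatrix},\qquad U=\begin{pmatrix}c&-\sqrt{1-c^2}\\\sqrt{1-c^2}&c\end{pmatrix},\qquad E_t=tD-U.$$

Then $\det E_t=(t-1)^2$. Let $W$ be a real matrix that maps $\ker E_1$ isometrically onto $\ker E_1^{\mathsf T}$ and vanishes on $(\ker E_1)^\perp$. If $\nu_-=\nu_+$, then $E_1=0$ and we take $W=I$.

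For $\varepsilon>0$ and $t\ge0$, the matrix $E_t+i\varepsilon W$ is invertible. Indeed, if $\nu_-=\nu_+$, it equals $(t-1+i\varepsilon)I$. Otherwise $W$ has rank one, and the determinant has real part $(t-1)^2$, which settles $t\ne1$. For $t=1$, the two summands have orthogonal ranges and complementary kernels. Since $D$ is invertible, the norms of the inverses are bounded by some $\Lambda=\Lambda(\varepsilon)$ for all $t\ge0$.

Let $\Pi$ be the orthogonal projection of $Y$ onto the infinite-dimensional kernel $Y_0$ of $E_1$ in $Y$. Take $\varepsilon$ so small that $\|E_1y\|\ge\varepsilon\|y-\Pi y\|$ for all $y$.

For $0<\delta\le1$, define $\Theta:Y_0\to Y_0$ as follows. On the ball of radius $\delta$ it is the rescaled retraction of Lemma 1.4(a), and outside this ball it is the identity. Its Lipschitz constant does not depend on $\delta$, and

$$\|\Theta\xi\|=\max\{\|\xi\|,\delta\},\qquad\|\Theta\xi-\xi\|\le2\delta.$$

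Put $G=i\varepsilon W\Theta\Pi$. Since $Gy\perp E_1y$,

$$\|E_1y+Gy\|^2\ge\varepsilon^2\|y-\Pi y\|^2+\varepsilon^2\max\{\|\Pi y\|,\delta\}^2\ge\varepsilon^2\max\{\|y\|,\delta\}^2.$$

With $\theta=\varepsilon/(2\nu_+)$, this yields

$$\|E_ty+Gy\|\ge\varepsilon\delta/2\quad\text{whenever }|t-1|\le\theta.\tag{2.5}$$

Also $\|Gy-i\varepsilon Wy\|\le2\varepsilon\delta$, so

$$\|y\|\le\Lambda\big(\|E_ty+Gy\|+2\varepsilon\delta\big),\quad\forall t\ge0.\tag{2.6}$$

**Step 3.** Construct $A$ when $d>c$.

The spectral subspaces of $Q$ for neighbourhoods of $\nu_\pm$ are infinite-dimensional. Replace $Q$ by $\nu_\pm I$ on such subspaces, using sufficiently small neighbourhoods. We obtain an operator $Q_0$ and an orthogonal identification $H=\mathbb R\oplus Y\oplus Z$ with

$$\|Q-Q_0\|\le\delta^2,\qquad Q_0=\nu_-\oplus D\oplus Q',\qquad Q'\ge0.$$

Put $\beta=(1+\nu_-)/\sqrt{\nu_-}$ and

$$A_0(s,y,z)=(s-\beta,\ -Uy+Gy,\ z).$$

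The operator $L=1\oplus(-U)\oplus I$ is an isometry with $\langle Lu,u\rangle\ge-c\|u\|^2$. Since $d>c$, we can choose $0<\kappa<\mu$ with $\eta\kappa^2-c\kappa>\rho$. By Lemma 1.5, we may now fix $\varepsilon$ so small that $A=\kappa A_0\in\mathcal R(\eta,\rho,\mu)$ for every $\delta$.

**Step 4.** Show that $VI(C,A)=\emptyset$ for small $\delta$.

Suppose that $u=(s,y,z)$ is a solution. Then

$$A_0u+tQu=0$$

for some $t\ge0$, and $\langle Qu,u\rangle=1$ if $t>0$. Thus $t=-\langle A_0u,u\rangle$ is bounded independently of $\delta$, and $A_0u+tQ_0u=O(\delta^2)$. In components,

$$s=\frac{\beta}{1+t\nu_-}+O(\delta^2),\qquad E_ty+Gy=O(\delta^2),\qquad z=O(\delta^2).$$

For small $\delta$, (2.5) forces $|t-1|>\theta$, and (2.6) gives $y=O(\delta)$. Hence

$$\langle Qu,u\rangle=\Big(\frac{1+\nu_-}{1+t\nu_-}\Big)^2+O(\delta).$$

Recall that $\theta$ does not depend on $\delta$. If $t<1-\theta$, the right side exceeds $1$ for small $\delta$, contrary to $u\in C$. If $t>1+\theta$, it is less than $1$ for small $\delta$, contrary to $t>0$. ∎

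We close with three examples.

**Example 2.7.** Suppose that $C$ is invariant under all orthogonal operators that fix some finite-dimensional subspace $X$ pointwise. This includes every nonempty bounded intersection of finitely many closed balls and half-spaces. Then $\gamma(C)=1$.

Indeed, given a normal sequence, enlarge $X$ so that it contains $x$ and $v$, and let $P$ be the projection onto $X^\perp$. Invariance gives $\langle Pv_n,Px_n\rangle=\|Pv_n\|\|Px_n\|$. Since $Px_n-(x_n-x)\to0$ and $Pv_n-(v_n-v)\to0$, we get $p=ab$.

On these sets, therefore, (1.2) is solvable throughout $\mathcal R(\eta,\rho,\mu)$ as soon as

$$\rho>\eta\mu^2-\mu.\tag{2.7}$$

On the unit ball of an infinite-dimensional space, (2.7) is also necessary. We use an affine example in the spirit of [4]. Let $\{e_n\}_{n\ge0}$ be orthonormal, let $Se_n=e_{n+1}$, and let $S=I$ on the orthogonal complement. If $d\ge1$, then

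$$Au=\mu\big(Su+\tfrac12(e_0+e_1)\big)$$

belongs to the class. A solution satisfies $(S+tI)u=-\frac12(e_0+e_1)$ with $t\ge0$, and $\|u\|=1$ if $t>0$. Then $u$ lies in the closed span of the $e_n$, and $f(z)=\sum\langle u,e_n\rangle z^n$ satisfies

$$(z+t)f(z)=-(1+z)/2,\qquad|z|<1.$$

For $t<1$ this fails at $z=-t$. For $t\ge1$ it gives $|f|\le1/2$ on the unit circle, so $\|u\|\le1/2$, a contradiction.

**Example 2.8.** Let $C=\{u\in L^2(0,1):0\le u\le1\}$. The unit vectors $g_n=\sqrt n\,\mathbf 1_{(0,1/n)}$ are weakly null and $\sigma_C(g_n)\to0$. Hence $r(C)=0$, and $q(C)=0$ because $C$ is not compact. The same holds for every noncompact $C$ contained in a closed subspace of infinite codimension. By Theorems 2.3 and 2.4, on these sets all problems (1.2) with $A\in\mathcal R(\eta,\rho,\mu)$ are solvable if and only if $\rho\ge\eta\mu^2$.

**Example 2.9.** In Corollary 2.2(ii), "noncompact" cannot in general be replaced by "empty". Let $\{e_n\}$ be orthonormal and let

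$$C=\overline{\operatorname{co}}\big(B\cup\{\sqrt2e_n:n\ge1\}\big).$$

The normal sequence $(\sqrt2e_n,\ e_n+e_{n+1})$ shows that $\gamma(C)\le1/\sqrt2$. Nevertheless, $VI(C,A)\ne\emptyset$ for all $A\in\mathcal R(\eta,\rho,\mu)$ whenever $d<1$.

To see this, put $C_k=\operatorname{co}(B\cup\{\sqrt2e_1,\dots,\sqrt2e_k\})$. By Example 2.7 and Corollary 2.2, there is $u_k\in VI(C_k,A)$, and $VI(B,A)$ is compact. Suppose that $u_k\notin VI(C,A)$, and put $v=-Au_k$. Then $\sigma_C(v)>\sigma_{C_k}(v)$, so $\sqrt2\langle v,e_n\rangle>\|v\|$ for some $n>k$. Bessel's inequality gives $\sqrt2\langle v,e_j\rangle<\|v\|$ for all $j\le k$, whence $u_k=v/\|v\|$. Thus $u_k\in VI(B,A)$ and $\langle u_k,e_n\rangle>1/\sqrt2$ for some $n>k$. By compactness of $VI(B,A)$, this cannot happen for every $k$.
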